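# Removing bottlenecks on graphs via optimally few local flips

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph rewiring counters over-squashing in message passing networks by removing bottlenecks from the input graph. Topping et al. argued that a rewiring should act locally, respect an edit budget and keep the degree distribution nearly intact. We prove that these requirements can be met together, and we determine their price. Suppose that $k$ arbitrary edge edits can give Cheeger constant $h$ to a connected graph of minimum degree at least three. Then $O(k/h)$ flips give it Cheeger constant $\Omega(h)$, where a flip makes two adjacent nodes exchange one neighbor. Flips preserve connectivity and every degree. The bound is optimal even among local moves that may change degrees, and for small $h$ the loss in the Cheeger constant can be reduced to a factor $1+\varepsilon$. In particular, every such graph with $m$ edges is $O(m)$ flips away from an expander. The constants are absolute when loops and parallel edges are allowed. For bounded degree, all intermediate graphs can be kept simple.

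## 1 Introduction

A message passing neural network (MPNN) moves information along the edges of its input graph. When many messages must cross few edges, distant nodes barely influence each other. Alon & Yahav (2021) called this *over-squashing*, and a common remedy is to change the edges before training.

Topping et al. (2022) measured the bottleneck by the Cheeger constant and showed that diffusion-based rewiring may fail to improve it. They proposed a surgical alternative, Stochastic Discrete Ricci Flow (SDRF). It inserts edges only between nearby nodes, stays within a prescribed edit distance, and aims to preserve the degrees. Many rewiring methods followed (Karhadkar et al., 2023; Nguyen et al., 2023; see Attali et al., 2026), and optimal rewiring is now known to be NP-hard (Chehreghani, 2026). To our knowledge, the premise of the surgical approach has remained unproved: *if a bottleneck can be removed with few edits, can it be removed with few local, degree-preserving edits?*

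The smallest move of this kind is the *flip* of Mahlmann & Schindelhauer (2005), which Banerjee et al. (2022) brought to graph learning. Random flips turn a connected $d$-regular graph on $n$ nodes into an expander in $O(n^2d^2\sqrt{\log n})$ steps if $d=\Omega(\log n)$ (Allen-Zhu et al., 2016), and in $O(nd\log^2n)$ steps if $d=\Omega(\log^2n)$ (Giakkoupis, 2022). With chosen flips, reaching a prescribed cubic graph costs order $n\log n$ in the worst case (Sleator et al., 1992; Cavendish, 2010). None of these bounds improves when the bottleneck is small. Repairs whose cost scales with the defect are known from property testing (Czumaj & Sohler, 2010; Kale & Seshadhri, 2011), but they join nodes that may be arbitrarily far apart.

**Contributions and Outline.** We answer the question affirmatively. In Section 2 we measure a bottleneck by the deficiency of its worst cut and prove lower bounds on the cost of removing it. In Section 3 we prove the main result: $O(k/h)$ flips match, up to a constant factor, the Cheeger constant $h$ that any $k$ edits can achieve. A central step shows that $O(m)$ flips always produce an expander, for every degree sequence with minimum at least three. In Section 4 we give a polynomial-time version and a version that never leaves the class of simple graphs. All proofs are in the Appendix.

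## 2 Analysis of the rewiring problem

### 2.1 Preliminaries

Graphs $G=(V,E)$ are finite and undirected. Unless called simple, they may have loops and parallel edges, which an MPNN treats as integer weights. An edge consists of two *half-edges*, each attached to a node, and $d_i$ counts the half-edges at $i$. We write $\mathrm{vol}(S)=\sum_{i\in S}d_i$ and $\bar S=V\setminus S$. The number of edges between disjoint sets is $e(S,T)$, and $|\partial S|=e(S,\bar S)$. The Cheeger constant is
$$h_G=\min_{\emptyset\ne S\subsetneq V}\frac{|\partial S|}{\min\{\mathrm{vol}(S),\mathrm{vol}(\bar S)\}},$$
with $h_G=\infty$ if $|V|=1$. The constants $c,C$ and those hidden in $O(\cdot)$ are absolute.

We use Cheeger's inequality for weighted graphs (Chung, 1997). The spectral gap $\lambda_1$ of the normalized Laplacian satisfies $h_G^2/2\le\lambda_1\le2h_G$. Moreover, a *sweep* over the corresponding eigenvector finds a cut of ratio at most $2\sqrt{h_G}$ in polynomial time.

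This is how $h_G$ controls over-squashing. Consider the linear MPNN that propagates by $(I+D^{-1/2}AD^{-1/2})/2$, where $A$ and $D$ are the adjacency and degree matrices. After $r$ layers, its Jacobian between any nodes $i,j$ is within $e^{-rh_G^2/4}$ of the limiting value $\sqrt{d_id_j}/\mathrm{vol}(V)$.

**Rewiring moves.** An *edit* inserts or deletes one edge. An edit is *local* if it is a deletion, or an insertion between nodes currently at distance at most three. The edits of SDRF are local.

**Definition 1 (flip).** Let $e$ be an edge with distinct ends $i,j$. A *flip along $e$* takes a half-edge at $i$ and a half-edge at $j$, neither belonging to $e$, and exchanges their nodes.

Thus a flip replaces $a\sim i$ and $j\sim b$ by $a\sim j$ and $i\sim b$. It consists of four local edits and changes no degree. It preserves connectivity, because the graph obtained by contracting $e$ does not change.

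### 2.2 The cost of a bottleneck

The Cheeger constant does not distinguish a small badly attached set from a large one. The next quantity does.

**Definition 2 (deficiency).** For $0<h\le1$, let
$$\mathrm{def}_h(G)=\max_{S\subseteq V}\Big(h\min\{\mathrm{vol}(S),\mathrm{vol}(\bar S)\}-|\partial S|\Big).$$

The deficiency is nonnegative, and it vanishes exactly when $h_G\ge h$.

**Lemma 1.** *If $k$ edits turn $G$ into a graph with Cheeger constant at least $h$, then $\mathrm{def}_h(G)\le2k$.*

Local edits face a second obstruction, since a long edge has to be built step by step.

**Proposition 2.** *For every even $r\ge4$ and integer $L\ge1$, there is a connected simple cubic graph on $2rL$ nodes such that:*

*(i) $k=3r/2$ insertions give it Cheeger constant at least $h=c/L$;*

*(ii) after any sequence of at most $rL/10$ local edits, its Cheeger constant is at most $2/(rL)$.*

So a local rewiring may need $\Omega(k/h)$ moves to get beyond Cheeger constant $O(h/k)$, even if it is free to change degrees.

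## 3 Flips and bottleneck

We first locate the bottleneck. A nonempty set $W\subseteq V$ is a *$\psi$-core* if
$$e(T,W\setminus T)\ge\psi\,\mathrm{vol}(T)\qquad\text{for all }T\subset W\text{ with }\mathrm{vol}(T)\le\mathrm{vol}(W)/2,$$
where volumes are taken in $G$. To *prune at level $\phi$*, start from $W=V$ and repeatedly discard a set $T$ that violates this condition for $\psi=\phi$. Let $P=V\setminus W$ be the discarded part. The following lemma is a form of expander pruning (Bagchi et al., 2006; Saranurak & Wang, 2019).

**Lemma 3.** *Let $0<\delta\le1/2$ and $\mathrm{def}_h(G)\le\delta^2h\,\mathrm{vol}(V)/4$. Throughout any pruning at level $(1-\delta)h$,*
$$\mathrm{vol}(P)\le\frac{\mathrm{def}_h(G)}{\delta h}\le\frac{\delta\,\mathrm{vol}(V)}4 .$$

**Dissolving a bottleneck.** A rewiring cannot discard nodes, and $P$ may hang from the core by a single edge. We use the fact that a node subdividing an edge can move to an adjacent edge in one flip, taking along everything that hangs from it. Such a node can collect a part of $P$, travel through the core, and leave the collected nodes behind one at a time.

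**Lemma 4.** *Let $G$ be connected with minimum degree at least three, and let $0<\delta\le1/2$. Let $W$ be a $\psi$-core, $\psi>0$, whose complement satisfies $\mathrm{vol}(P)\le\delta\,\mathrm{vol}(V)/4$. Then $O(\mathrm{vol}(P)/\delta)$ flips turn $G$ into a graph $G'$ with*
$$\frac1{h_{G'}}\le\frac{1+3\delta}{\psi}+10 .$$

**Graphs without a large core.** In a ladder or a grid there is no large core, and expansion has to be created.

**Theorem 5.** *There is an absolute $h_0>0$ such that every connected graph with $m$ edges and minimum degree at least three can be given Cheeger constant at least $h_0$ by $O(m)$ flips.*

This is optimal by Proposition 2. The target cannot be fixed in advance, because most cubic graphs are order $n\log n$ flips away from any given one.

The proof recursively turns a small fraction of the graph into an expander and threads the remaining nodes on its edges. Some of these nodes then take random walks of bounded length. All large sets now expand, by a constant that does not depend on the quality of the recursive expander, and Lemmas 3 and 4 repair the small sets. Using walks to restore the expansion lost in a growth step is an idea familiar from the zig-zag construction (Reingold et al., 2002).

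The two cases together give our main result: **the worst single cut bounds the cost of removing every bottleneck by flips.**

**Theorem 6.** *Let $G$ be connected with minimum degree at least three, and let $h,\varepsilon\in(0,1]$. Then at most $C\,\mathrm{def}_h(G)/(\varepsilon^2h)$ flips turn $G$ into a graph $G'$ with*
$$\frac1{h_{G'}}\le\frac{1+\varepsilon}{h}+C .$$
*If $\mathrm{def}_h(G)\le\varepsilon^2h\,\mathrm{vol}(V)/256$, the additive constant can be taken to be $10$.*

To interpret the theorem, suppose that some $k$ edits achieve Cheeger constant $h$. By Lemma 1, $O(k/h)$ flips achieve $\Omega(h)$, and by Proposition 2 this order cannot be improved. For constant $h$, the number of flips is $O(k)$ on every graph, whatever its size. For $h\le\varepsilon/C$, we lose only a factor $1+2\varepsilon$ in the Cheeger constant.

## 4 Flip-based rewiring methods

Exact pruning requires finding sparse cuts. Spectral sweeps make it efficient.

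> **Algorithm 1: Prune and dissolve**
>
> **Input:** a connected graph $G$ of minimum degree at least three, and $h\in(0,1]$.
>
> 1. Prune at level $h/2$ using sweep cuts, until the sweep finds no violating set.
> 2. If $\mathrm{vol}(P)\le\mathrm{vol}(V)/8$, apply Lemma 4 with $\delta=1/2$. Otherwise apply Theorem 5.

**Corollary 7.** *Algorithm 1 runs in expected polynomial time, performs $O(\mathrm{def}_h(G)/h)$ flips, and returns a graph with Cheeger constant at least $ch^2$.*

**Can the graph be kept simple?** Not without a restriction on the degrees. Take $K_r$ and join $r^2$ further nodes to the same three of its nodes. This is a threshold graph, so it is the only simple graph with its degrees, and its Cheeger constant is at most $3/(r-1)$. A degree bound removes the obstruction.

**Theorem 8.** *Let $G$ be a connected simple graph with degrees between $3$ and $\Delta$, and let $h\in(0,1]$. There is a sequence of $O(\Delta^6\,\mathrm{def}_h(G)/h)$ flips, passing only through simple graphs, that ends with Cheeger constant at least $ch/\Delta^8$.*

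In particular, for each fixed $d\ge3$, every connected simple $d$-regular graph becomes an expander after $O(n)$ flips in the sense of Mahlmann and Schindelhauer.

**Nodes of low degree.** A path or a cycle cannot be improved without changing degrees. For an arbitrary connected graph with at least two nodes, add a loop at every node of degree at most two. Volumes at most triple, so the new graph $G^\circ$ has $\mathrm{def}_{h/3}(G^\circ)\le\mathrm{def}_h(G)$. Apply Theorem 6 to $G^\circ$, omitting the added loops that are never moved. This reaches Cheeger constant $\Omega(h)$ with $O(\mathrm{def}_h(G)/h)$ local edits. Only nodes of degree at most two change their degree, and only by two.

**Curvature and the choice of moves.** Our moves are of the kind used by SDRF, but their location comes from a cut computation. Curvature cannot in general supply this information. In a $d$-regular graph of girth at least five, every edge has Balanced Forman curvature $4/d-2$, whatever the bottlenecks are.

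## 5 Conclusion

Local, degree-preserving surgery removes bottlenecks nearly as efficiently as unrestricted editing. To match Cheeger constant $h$ up to a constant factor, it needs $O(1/h)$ times as many moves, and this overhead is unavoidable. A linear number of flips always suffices to reach an expander.

**Limitations and future directions.** The constants in Theorem 5 are far too weak for practical use, and we make no empirical claims. The polynomial-time guarantee is $ch^2$, compared with $ch$ in Theorem 6. Our flips are chosen with knowledge of the whole graph, so the results do not concern the random flip chain. It would be interesting to remove the dependence on $\Delta$ in Theorem 8 for regular graphs, and to prove an analogue of Theorem 6 for the spectral gap.

## Appendix

Appendix A proves the lower bounds of Section 2. Appendix B builds the basic operations from flips. Appendices C and D prove the results of Sections 3 and 4.

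## A Proofs of results in Section 2

**Proof of Lemma 1.** One edit changes $h\min\{\mathrm{vol}(S),\mathrm{vol}(\bar S)\}-|\partial S|$ by at most $2$. After the $k$ edits, this quantity is nonpositive for every $S$. ∎

We will use the next estimate three times.

**Lemma 9.** *Let $V$ be partitioned into parts that induce connected subgraphs, each with volume at most $U$ and at most $b$ boundary edges. Suppose that every union of $j$ parts, with $j$ at most half their number, has at least $aj$ boundary edges. Then $1/h_G\le U(1+(b+1)/a)$.*

*Proof.* Let $x=|\partial S|$. At most $x$ parts meet both $S$ and $\bar S$. Passing to $\bar S$ if necessary, assume that the number $j$ of parts contained in $S$ is at most half of all parts. An edge leaving their union either belongs to $\partial S$ or ends in a part that meets both sides. Hence $aj\le x+bx$. The claim follows from $\mathrm{vol}(S)\le U(j+x)$. ∎

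**Proof of Proposition 2.** Let $\ell=rL$ and take the prism $C_\ell\,\square\,K_2$.

For (i), divide the prism into $r$ blocks of $L$ consecutive rungs and choose a node in each block. On the chosen nodes insert a cubic graph in which every set of $j\le r/2$ nodes has at least $aj$ boundary edges. Such graphs exist for an absolute $a>0$ (Bollobás, 1988). Lemma 9 applies with $U=6L+3$ and $b=7$.

For (ii), consider the $\ell$ gaps between consecutive rungs. We associate with every edge a walk in the original prism between its ends. An original edge is its own walk. An inserted edge receives the concatenation of the walks of at most three current edges that join its ends. Call a gap *used* if the walk of some inserted edge crosses it.

Each insertion makes at most three new gaps used, since only original edges can contribute new ones. At most $3\ell/10$ gaps are therefore used, and some two antipodal gaps are unused. They split the nodes into halves that no inserted edge joins. This cut has at most four edges, and each side has volume at least $3\ell-2\ell/10\ge2\ell$. ∎

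## B Preliminary analysis of flips

Throughout this appendix, $G$ is connected with minimum degree at least three.

**Splitting nodes.** A *splitting* of $G$ at $P\subseteq V$ replaces each node of $P$ by one or more *clones* and distributes its half-edges among them. These are the detachments of Nash-Williams (1985). Exchanging half-edges between clones of the same node does not change $G$. Every other flip of the splitting is a flip of $G$. Each cut of $G$ is a cut of the splitting with the same boundary and volumes, so $h_G$ is at least the Cheeger constant of the splitting.

**Lemma 10.** *Suppose that $G[V\setminus P]$ is connected or empty. After at most $\mathrm{vol}(P)/3$ flips, none of which moves a half-edge at $V\setminus P$, the graph has a connected splitting at $P$ whose clones have degrees in $\{3,4,5\}$.*

*Proof.* Split arbitrarily into clones of these degrees. There are at most $\mathrm{vol}(P)/3$ clones. Call the component containing $V\setminus P$ *main*, choosing any component if $P=V$. Every other component has minimum degree at least three and so contains a cycle. Loops and pairs of parallel edges count as cycles.

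We first put every node outside the main component on a cycle. If some such node lies on no cycle, choose one, $u$, adjacent to a node $x$ that lies on a cycle. Flip along the bridge $ux$, exchanging a half-edge $\beta$ of a cycle at $x$ with any other half-edge at $u$. Every cycle that used $\beta$ extends through the edge $ux$, and the other cycles are unchanged. So the set of nodes on cycles grows. This takes at most one flip per clone.

Since $G$ is connected, as long as the splitting is disconnected some node has a clone $v'$ in the main component and a clone $v''$ in another component $R$. Exchange any half-edge at $v'$ with a half-edge of a cycle at $v''$. This costs no flip. The component $R$ stays connected without the cycle edge, and both ends of the edge taken from the main component are now joined to $R$. Thus $R$ merges into the main component, and we repeat. ∎

The next lemma is the usual rotation argument for trees (Culik & Wood, 1982).

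**Lemma 11.** *A rooted tree on $s$ nodes in $G$ can be turned into a path on the same nodes, starting at the root, by fewer than $s$ flips along tree edges. Half-edges at the root that do not belong to the tree are not moved.*

*Proof.* Fix a path from the root to a childless node. If it misses some node, a node $u$ on it has a child $v$ off it, and $u$ has a successor on the path. Flip along $uv$, exchanging the half-edge from $u$ to that successor with any other half-edge at $v$. We still have a tree, and $v$ has been inserted into the path after $u$. The last node remains childless, so we can repeat. ∎

**Beads and cargo.** Suppose that $G$ contains a subdivision of a connected graph $X$. We call $X$ the *skeleton* and the subdividing nodes *beads*. A *cargo* is a rooted tree disjoint from the subdivision, together with one edge joining its root to a node of the subdivision. Different cargos have disjoint trees, and each bead has at most one cargo. A cargo is *straight* if its tree is a path starting at the root. Lemma 11 straightens a cargo.

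Edges outside the subdivision and the cargos are *loose*, and so are their half-edges. Since degrees are at least three, the root of a straight cargo has a loose half-edge, and so does a bead without cargo.

Each of the following moves is one flip and preserves the skeleton.

- **Slide.** Let the bead $p$ be joined to $u$ by an edge $e$ of the subdivision. Flip along $e$, exchanging the other subdivision half-edge of $p$ with a subdivision half-edge $\beta\notin e$ at $u$. Then $p$ passes $u$ and continues in the direction of $\beta$. All nodes keep their cargo and their loose half-edges.
- **Pull.** Let a straight cargo with root $q$ hang from $u$. Flip along the joining edge, exchanging a subdivision half-edge at $u$ with a loose half-edge at $q$. Then $q$ becomes a bead next to $u$, on the chosen side, and carries the rest of that cargo.
- **Push.** Let $p,q$ be consecutive beads. Flip along the subdivision edge $pq$, exchanging the other subdivision half-edge of $q$ with the half-edge from $p$ to its cargo. If $p$ has no cargo, use a loose half-edge of $p$ instead. Then $q$ leaves the subdivision and becomes the root of a cargo of $p$ that contains both former cargos.

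A bead can thus follow any walk in $X$, paying one flip for each node it passes. A *tour* of a connected graph is a closed walk that traverses every edge exactly twice. One exists because doubling the edges makes the graph Eulerian.

## C Proofs of results in Section 3

**Proof of Lemma 3.** Let $\phi=(1-\delta)h$ and $\nu=\mathrm{vol}(V)$. At all times $|\partial P|\le\phi\,\mathrm{vol}(P)$, since each boundary edge was counted when its end in $P$ was discarded.

Suppose that the claim holds before a step. After that step, $\mathrm{vol}(P)\le(1+\delta/4)\nu/2$. If $\mathrm{vol}(P)>\nu/2$, then
$$\mathrm{def}_h(G)\ge\frac{h\nu}2\Big(1-\frac\delta4-(1-\delta)\Big(1+\frac\delta4\Big)\Big)>\frac{\delta h\nu}4,$$
contrary to the assumption. Hence $\mathrm{vol}(P)\le\nu/2$, and $\mathrm{def}_h(G)\ge(h-\phi)\mathrm{vol}(P)=\delta h\,\mathrm{vol}(P)$. ∎

**Proof of Lemma 4.** The skeleton is $X=G[W]$, which is connected because $\psi>0$. Apply Lemma 10 and work in the resulting splitting. It has $N\le\mathrm{vol}(P)/3$ clones. In each component of the subgraph induced by the clones, choose a spanning tree and an edge to $W$, and straighten this cargo. For a subgraph $F$ of $X$, let $\omega(F)$ be the number of clones in cargos hanging from its nodes.

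*Territories.* Put $s=\lceil1/\delta\rceil\le2/\delta$. Then
$$sN\le\mathrm{vol}(V)/6\le|E|-\mathrm{vol}(P)\le|E(X)| .$$
Grow a subgraph of $X$, starting from the nodes that have cargo and no edges. While some component $F$ has fewer than $s\,\omega(F)$ edges, add a new edge of $X$ incident to $F$. Such an edge exists, since otherwise $F=X$, contradicting the display.

Every component always has at most $s\,\omega(F)$ edges, also after two components merge. We therefore end with node-disjoint connected subgraphs $F$, the *territories*, each with exactly $s\,\omega(F)$ edges.

*Collection.* Fix a territory $F$ and a tour of it. Pull the root $p$ of one of its cargos onto an edge of $F$, and slide $p$ around the tour. Whenever $p$ is next to a node $w\in W$ that has a cargo, pull the root $q$ of that cargo between $w$ and $p$, and push $q$ into the cargo of $p$. After one tour, $p$ carries all the other clones of the territory. Straighten its cargo.

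*Distribution.* Follow the tour again. It has $2s\,\omega(F)$ steps, which we divide into $\omega(F)$ *stretches* of $2s$ consecutive steps. On the last edge of each stretch, leave the travelling bead behind. If it has cargo, pull the root and continue with that bead. Each clone ends as a bead on its own stretch, and each edge receives at most two beads.

The total cost is $O(sN)=O(\mathrm{vol}(P)/\delta)$ flips.

*Cuts.* Let $S$ be a set of nodes of the final splitting, and put $x=|\partial S|$ and $T=S\cap W$. Passing to the complement, assume $\mathrm{vol}(T)\le\mathrm{vol}(W)/2$. Call an edge of $X$ *broken* if its subdivided path contains an edge of $\partial S$. At most $x$ edges are broken, and they include all edges of $X$ between $T$ and $W\setminus T$. Hence $\mathrm{vol}(T)\le x/\psi$.

At most $2x$ beads have a broken edge in their stretch. For any other bead in $S$, all edges of its stretch have both ends in $T$. The tours spend at most $\mathrm{vol}(T)$ steps on such edges, so there are at most $\mathrm{vol}(T)/(2s)$ such beads. Beads have degree at most five, and therefore
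$$\mathrm{vol}(S)\le\mathrm{vol}(T)+5\Big(2x+\frac{\mathrm{vol}(T)}{2s}\Big)\le\Big(\frac{1+3\delta}\psi+10\Big)x .\qquad∎$$

**Proof of Theorem 5.** By Lemma 10 with $P=V$, it suffices to treat connected graphs with $n$ nodes and degrees in $\{3,4,5\}$. Set $\eta=10^{-10}$ and $h_0=10^{-23}$. We prove by induction that $C_0n$ flips suffice, with $C_0$ chosen at the end. If $n\le10^8$, connectivity already gives $h_G\ge h_0$. Let $n>10^8$.

*Step 1: a small skeleton.* Straighten a spanning tree into a Hamiltonian path. Every node has a half-edge outside the path, and each end of the path has at least two. Select at most four edges outside the path so that each end has at least two selected half-edges. Then select further edges outside the path, one at a time, until the set $W$ of ends of selected edges satisfies
$$n/200\le|W|\le n/100 .$$
The path and the selected edges form a subdivision of a connected graph $X$ on $W$, with degrees in $\{3,4,5\}$. Slide the first bead $p$ along the path, pushing every other bead into its cargo, and straighten the cargo. This step costs $O(n)$ flips.

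*Step 2: recursion.* By induction, at most $C_0|W|$ flips turn $X$ into a graph $X'$ with $h_{X'}\ge h_0$. Perform these flips on the subdivision. Whenever $p$ lies on the edge along which we must flip, first slide it to another edge. The cost is at most $2C_0|W|\le C_0n/50$.

*Step 3: threading.* Follow a tour of $X'$ and unload the cargo by pulls, leaving at most $200$ beads on each edge. This is possible because $X'$ has at least $3n/400$ edges, and it costs $O(n)$ flips. The resulting subdivision $\Gamma$ contains all $n$ nodes.

Orient the edges of $X'$, and group each node of $W$ with the beads on its outgoing edges. Lemma 9, with $U=2005$, $b=5$ and $a=3h_0$, bounds $h_\Gamma$ from below in terms of $h_0$ alone.

Let $L_\Gamma$ be the combinatorial Laplacian of $\Gamma$, and put $Q=I-L_\Gamma/10$. This matrix is symmetric, stochastic and positive semidefinite. By Cheeger's inequality, its second eigenvalue is at most some $\lambda<1$ depending only on $h_0$. Fix a constant $t$ with $\lambda^t\le1/4000$. For all node sets $Y,Y'$ we then have
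$$\langle\mathbf 1_Y,Q^t\mathbf 1_{Y'}\rangle\ge\frac{|Y||Y'|}{n}-\frac n{4000}.\tag{1}$$

*Step 4: a loose matching.* Pair consecutive beads on each edge of $X'$, leaving at most $|E(X')|\le n/40$ beads unpaired. If a pair contains a bead with a loose loop, flip along the subdivision edge between the two beads, exchanging one half of that loop with a loose half-edge of the other bead. The loop becomes an edge joining the pair. These flips do not change $\Gamma$, and they move half-edges only within pairs. Afterwards, every paired bead has a loose edge that is not a loop.

At most $2|W|\le n/50$ loose half-edges lie at $W$. So at least $0.9n$ beads have a loose edge to another bead. Each bead has at most three loose half-edges, so a maximal matching of loose edges between beads has at least $0.9n/6\ge n/10$ edges. Let $M$ contain one end of each matching edge, and let $B$ be the set of all other beads.

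*Step 5: random displacement.* Each $y\in M$ independently draws a target $z(y)$ from $Q^t(y,\cdot)$. Process the nodes of $M$ in turn. If $z(y)\in B$, slide $y$ to the position directly after $z(y)$ on its oriented edge, following a shortest route in $\Gamma$. Otherwise leave $y$ where it is.

Every target is within distance $t$ of its source in $\Gamma$. Hence every node that $y$ passes was originally within distance $2t$ of $y$, and this step costs at most $5^{2t+1}n$ flips. Call the result $G^*$. We claim that, with probability at least $1/2$,
$$|\partial_{G^*}S|\ge\eta n\qquad\text{whenever }|S|,|\bar S|\ge n/27 .\tag{2}$$

Suppress the beads of $M$ in $\Gamma$, take a spanning tree of the resulting graph on $W\cup B$, and add the matching edges. This gives a tree $\Theta$ on all $n$ nodes that does not depend on the targets. For every outcome, the edges of $\Theta$ correspond to edge-disjoint paths in $G^*$. Thus $|\partial_\Theta S|\le|\partial_{G^*}S|$.

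It is therefore enough to prove (2) for the family $\mathcal S$ of sets with $|S|,|\bar S|\ge n/27$ and $|\partial_\Theta S|\le\eta n$. A set is determined up to complement by its boundary in a tree, so
$$|\mathcal S|\le2(e/\eta)^{\eta n}\le2\exp(10^{-8}n).$$

Fix $S\in\mathcal S$. At most $\eta n$ matching edges are cut, which gives $|S|\le|W|+2|B\cap S|+\eta n$. Hence $|B\cap S|\ge n/100$, and likewise $|B\setminus S|\ge n/100$.

Let $Z$ count the nodes $z\in B$ that are the target of some $y\in M$ on the other side of the cut. For each such $z$, the segment of the final subdivision from $z$ to the next node of $W\cup B$ contains a cut edge. These segments are edge-disjoint, so $|\partial_{G^*}S|\ge Z$.

For $z\in B$, let $\mu_z$ be the sum of $Q^t(y,z)$ over all $y\in M$ on the other side from $z$. Since $Q^t$ is doubly stochastic, $\mu_z\le1$. So $z$ is counted with probability at least $1-e^{-\mu_z}\ge\mu_z/2$. By (1),
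$$\sum_{z\in B}\mu_z=\langle\mathbf 1_{M\cap S},Q^t\mathbf 1_{B\setminus S}\rangle+\langle\mathbf 1_{M\setminus S},Q^t\mathbf 1_{B\cap S}\rangle\ge\frac{|M|}{100}-\frac n{2000}\ge\frac n{2000}.$$
Thus $\mathbb EZ\ge n/4000$.

The variable $Z$ depends on at most $n$ independent targets, and changing one target changes $Z$ by at most one. The bounded differences inequality (McDiarmid, 1989) gives $\Pr(Z\le\mathbb EZ-u)\le e^{-2u^2/n}$. Hence
$$\Pr(Z\le n/8000)\le\exp(-3\cdot10^{-8}n).$$
Summing over $\mathcal S$, the probability that (2) fails is at most $2\exp(-2\cdot10^{-8}n)<1/2$. Fix an outcome that satisfies (2).

*Step 6: small sets.* Put $h_1=2\eta/5$, and recall that $3n\le\mathrm{vol}(V)\le5n$. The sets in (2) have at least $h_1\mathrm{vol}(V)/2$ boundary edges. A set with fewer than $n/27$ nodes has volume at most $\mathrm{vol}(V)/16$. Hence $\mathrm{def}_{h_1}(G^*)\le h_1\mathrm{vol}(V)/16$.

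By Lemma 3 with $\delta=1/2$, pruning to completion gives an $(\eta/5)$-core whose complement has volume at most $\mathrm{vol}(V)/8$. We use only that it is a $\psi$-core for $\psi=(\eta/5)^2/4=10^{-22}$. By Lemma 4, a further $O(n)$ flips give a graph $G'$ with
$$1/h_{G'}\le2.5\cdot10^{22}+10\le1/h_0 .$$

All steps other than Step 2 together cost at most $C_1n$ flips, where $C_1$ depends on $t$ but not on $C_0$. Taking $C_0=2C_1$ closes the induction. ∎

**Proof of Theorem 6.** Put $\delta=\varepsilon/8$. Suppose first that $\mathrm{def}_h(G)\le\delta^2h\,\mathrm{vol}(V)/4$. Prune to completion at level $(1-\delta)h$, and apply Lemmas 3 and 4. This uses $O(\mathrm{def}_h(G)/(\delta^2h))$ flips and gives
$$\frac1{h_{G'}}\le\frac{1+3\delta}{(1-\delta)h}+10\le\frac{1+\varepsilon}h+10 .$$
Otherwise $\mathrm{vol}(V)<4\,\mathrm{def}_h(G)/(\delta^2h)$. Theorem 5 then gives $1/h_{G'}\le1/h_0$ within the stated number of flips. ∎

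## D Proofs of results in Section 4

**Proof of Corollary 7.** To prune at level $\phi$, run the sweep on $G[W]$, with weighted loops added to restore the degrees of $G$. If the sweep finds no cut of ratio below $\phi$, then $W$ is a $(\phi^2/4)$-core. Step 1 of the algorithm therefore ends with an $(h^2/16)$-core.

If $\mathrm{def}_h(G)\le h\,\mathrm{vol}(V)/16$, Lemma 3 gives $\mathrm{vol}(P)\le2\,\mathrm{def}_h(G)/h\le\mathrm{vol}(V)/8$, and the algorithm uses $O(\mathrm{vol}(P))$ flips. Otherwise, either branch uses $O(\mathrm{vol}(V))=O(\mathrm{def}_h(G)/h)$ flips. In all cases the Cheeger constant of the output is at least $\min\{h^2/50,h_0\}$.

Every operation in Appendices B and C is explicit, apart from pruning and the choice of targets in Theorem 5. There, draw the targets, compute $G^*$, and prune it by sweeps at level $\eta/5$. Accept the draw if the discarded volume is at most $\mathrm{vol}(V)/8$, and redraw otherwise. By (2) and Lemma 3, a draw is accepted with probability at least $1/2$. An accepted draw supplies the $10^{-22}$-core needed in Step 6. Only the flips of accepted draws are performed. ∎

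For Theorem 8 we simulate switches by flips. The next lemma follows the approach of Feder et al. (2006) and Cooper et al. (2019). We include a proof of the form we need.

**Lemma 12.** *Let $G$ be simple and connected, with degrees at most $\Delta$ and more than $\Delta^2+1$ nodes. Let $ab,cd$ be edges on four distinct nodes, and let $ac,bd$ be non-edges. Suppose that a path of length $\ell$ joins $b$ to $c$ and uses neither $ab$ nor $cd$. Then the switch $ab,cd\Rightarrow ac,bd$ can be performed by at most $\ell^2$ flips through simple graphs.*

*Proof.* The switch is invariant under the relabellings $(ab)(cd)$, $(ac)(bd)$ and $(ad)(bc)$. A *hub* is a $b$–$c$ path or an $a$–$d$ path whose interior avoids the four nodes.

We first show by induction that $j^2$ flips suffice if a shortest hub has length $j$. For $j=1$ the switch is a flip. Let $j\ge2$. By symmetry the hub joins $b$ to $c$, and being shortest it is an induced path. There are three cases.

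(i) *Some interior node $p$ is adjacent to exactly one of $a,d$,* say to $a$. Perform $ap,cd\Rightarrow ac,pd$ and then $ab,pd\Rightarrow ap,bd$. These switches have hubs whose lengths sum to $j$, so induction applies.

(ii) *No interior node is adjacent to $a$ or $d$.* Then $a$, the hub and $d$ form an induced path. A flip along an inner edge of this path transposes two consecutive nodes and keeps the path induced. Reversing the hub takes $j(j+1)/2\le j^2$ such flips and performs the switch.

(iii) *Some interior node is adjacent to both $a$ and $d$.* Then $j=2$, the four nodes have a common neighbor, and $ad,bc$ are non-edges. Choose a node $f$ at distance at least three from $a$. Let $p$ be a common neighbor of the four nodes that is closest to $f$, and let $p,y,z$ begin a shortest path from $p$ to $f$. Then $z$ is not adjacent to $p$, and $y$ is not a common neighbor of the four nodes.

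By symmetry, either $y=c$, or $y$ lies outside the four nodes and is not adjacent to $b$. Flip $pb,yz\Rightarrow yb,pz$ along $py$. If $y=c$, the desired switch is now one flip. Otherwise it takes two flips, by (i) applied to the hub $a,p,d$. Finally undo the first flip. This uses at most four flips.

It remains to treat the case with no hub of length at most $\ell$. Then $ad,bc$ are non-edges, and the given path visits exactly one of $a,d$, say $a$. Perform $ab,cd\Rightarrow ad,bc$, using the $a$–$c$ part of the path as a hub. Then perform $ad,bc\Rightarrow ac,bd$, using its $b$–$a$ part. The two lengths sum to $\ell$, so at most $\ell^2$ flips are used. ∎

**Proof of Theorem 8.** Put $s=10\Delta^2$. If $|V|<s$, then $h_G\ge1/(\Delta s)$ and no flip is needed.

Otherwise, partition $V$ into connected parts with between $s$ and $(\Delta+1)s$ nodes. To do so, root a spanning tree and repeatedly remove a smallest subtree of descendants with at least $s$ nodes. Add any leftover nodes to an adjacent part.

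Contract a spanning tree of each part, keeping all other edges. The resulting graph $\bar G$ is connected and has minimum degree at least three. Its cuts are cuts of $G$ with smaller volumes, so $\mathrm{def}_h(\bar G)\le\mathrm{def}_h(G)$. By Theorem 6, $O(\mathrm{def}_h(G)/h)$ flips give $\bar G$ Cheeger constant $\Omega(h)$. We simulate each of them in the simple graph, maintaining a spanning tree of every part.

*Relocation.* Let $au$ be a non-tree edge, and let $Y\supseteq\{a,u\}$ have at most four nodes. The nodes in or adjacent to $Y$ meet at most $4\Delta(\Delta+1)<s-1$ edges. So the tree containing $u$ has an edge $xy$ that avoids all these nodes. Name its ends so that $y$ is nearer to $u$ in the tree.

Perform $au,yx\Rightarrow ay,ux$ by Lemma 12, and replace $xy$ by $ux$ in the tree. The contracted graph is unchanged. The end $u$ of the given edge has moved to a node $y$ of the same part that was neither in nor adjacent to $Y$.

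*Simulation.* Consider a flip of $\bar G$ along $e$ that exchanges the end $u$ of $au$ with the end $v$ of $bv$. If these are the same edge, or if $a=b$, the flip changes nothing. Otherwise, relocate $u$ to $y$ with $Y=\{a,u,b,v\}$, and then relocate $v$ to $y'$ with $Y=\{a,y,b,v\}$.

Now $a,y,y',b$ are distinct, and $ay'$ and $yb$ are non-edges. The two trees and $e$ contain a path from $y$ to $y'$ that avoids $ay$ and $y'b$. Lemma 12 performs $ay,y'b\Rightarrow ay',yb$, which is the required flip of $\bar G$.

All paths used have length $O(\Delta^3)$, so each flip of $\bar G$ costs $O(\Delta^6)$ flips through simple graphs. Finally, Lemma 9, applied with parts of volume and boundary $O(\Delta^4)$ and expansion parameter $\Omega(h)$, gives Cheeger constant at least $ch/\Delta^8$. ∎
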